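# Sharp Error Bounds for Midpoint DBN Abstractions of Smooth Structured Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a finite dynamic Bayesian network (DBN) reproduces the probability that an $n$-dimensional Markov process with independent noise components stays in a safe set for $N$ steps. For sparse dynamics and cells of width $\delta$, the error bound of Soudjani, Abate and Majumdar has order $nN\delta$. We improve it in two ways when cells are represented by their midpoints, the safe set is a union of cells, and the initial state is not rounded.

First, for sparse dynamics with positive $C^2$ densities of bounded Fisher-type information, the error is $O(\delta^2\sqrt{nN})$. Second, for linear Gaussian systems whose noise-normalized matrix has bounded norm, with a uniformly gridded box as safe set, the error is $O(\delta^2(1+\ln nN))$. Neither result assumes stability or weak coupling. In both, $nN$ may be replaced by $1/q$, where $q$ is a lower bound on the one-step exit probability of each coordinate. Both rates are attained up to constant factors when $N\ge 2\log_2 n$ and $\delta$ is small but at least of order $(nN)^{-1/2}$.

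## 1 Introduction

Power networks, traffic systems and other large interconnected systems are commonly modeled as Markov processes with many continuous variables, each of which interacts with few others. A basic verification task for such a model is finite-horizon probabilistic invariance: find the probability that the state remains safe for $N$ steps. The standard method grids the state space, solves the problem on the resulting finite Markov chain, and bounds the error of this abstraction [1, 7, 18].

Soudjani, Abate and Majumdar [8, 9] grid each of the $n$ dimensions separately and store the chain as a dynamic Bayesian network (DBN). Their main theorem adds up one first-order error for every variable and time step. For sparse dynamics this gives an error of order $nN\delta$, where $\delta$ is the cell width. Every variable must therefore be gridded more finely whenever the network or the horizon grows.

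Several other approaches address parts of this problem. Higher-order interpolation [6] improves the power of $\delta$, but replaces the finite chain with a function approximation. Second-order convergence of midpoint schemes for a fixed problem is classical [2, 17]. The chain rule for relative entropy and Pinsker's inequality give a first-order bound of size $\delta\sqrt{nN}$; see [11] for the scaling of such estimates. Compositional methods treat large networks under small-gain or dissipativity conditions [12]. Factored interval abstractions [13, 15] return certified bounds whose quality is read off after the computation.

We analyze the abstraction of [8] with midpoints as representative points, a safe set made of cells, and an unrounded initial state. For smooth sparse processes we prove an error bound of order $\delta^2\sqrt{\nu}$. Here $\nu=\min\{nN,1/q\}$, and $q$ is a lower bound on the probability that a coordinate leaves its range in one step.

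For linear Gaussian systems on a uniformly gridded box, the class used in the case study of [8], we reduce $\sqrt\nu$ to $2+\ln\nu$. The dynamics enter this bound only through the norm of the noise-normalized system matrix, which may be unstable. The number of bins per dimension can then be chosen independently of $n$ and $N$, and it grows at most quadratically with the width of the box measured in noise standard deviations. We also show that both rates are optimal for this abstraction in the worst case. To our knowledge, neither rate was known.

Our bounds require more regularity than the Lipschitz assumption of [8], and we show that some additional hypothesis is necessary. We do not improve the error of covering an arbitrary safe set by cells.

Section 2 recalls the model and the abstraction. Section 3 gives the two error bounds, and Section 4 shows that they are tight. Section 5 evaluates them on the case study of [8], and Section 6 lists open questions. All proofs are in the Appendix.

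## 2 Markov Processes and Their DBN Abstractions

### 2.1 Structured Processes and Probabilistic Invariance

Vectors are set in bold and $\mathcal L$ is Lebesgue measure. We write $\varphi$ for the standard Gaussian density in any dimension, and $W,W'$ for independent standard Gaussian variables.

Consider a Markov process $\boldsymbol s(0),\boldsymbol s(1),\ldots$ on $\mathbb R^n$ with transition density

$$t_{\mathfrak s}(\bar{\boldsymbol s}|\boldsymbol s)=\prod_{j=1}^n t_j(\bar s_j|\boldsymbol s).$$

Variable $i$ is a *parent* of $j$, and $j$ is a *child* of $i$, if $t_j$ depends on $s_i$. A family of processes is *sparse* if the numbers of parents and children of each variable are bounded.

Fix a box $D=D_1\times\cdots\times D_n$ whose sides are compact intervals of positive length. For a Borel safe set $A\subset D$, an initial state $\boldsymbol s_0\in A$ and a horizon $N\ge1$, the invariance probability is

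$$p_N(\boldsymbol s_0,A)=\mathbb P\{\boldsymbol s(t)\in A\text{ for }t=1,\ldots,N\mid \boldsymbol s(0)=\boldsymbol s_0\}.$$

**Definition 1 (Exit rate).** A number $q\in[0,1)$ is an *exit rate* if $\int_{D_j}t_j(\bar s_j|\boldsymbol s)\,d\bar s_j\le 1-q$ for all $j$ and all $\boldsymbol s\in D$. Given an exit rate, we put

$$\nu=\min\{nN,\,1/q\}.$$

The value $q=0$ is always allowed and gives $\nu=nN$.

### 2.2 Finite Abstraction with Midpoints

Partition each $D_i$ into finitely many intervals of positive length at most $\delta_i$. These intervals, and their $n$-fold products, are called *cells*. Let $\xi_i$ map a point of $D_i$ to the midpoint of its cell, and let $\xi=(\xi_1,\ldots,\xi_n)$. Algorithm 1 of [8] builds the DBN with conditional probability tables

$$T_j(\bar z|\boldsymbol z)=\int_{\xi_j^{-1}(\bar z)}t_j(\bar s_j|\boldsymbol z)\,d\bar s_j .$$

The remaining mass goes to an unsafe dummy value. If $A$ is a union of cells, the invariance probability of the DBN is

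$$\hat p_N(\boldsymbol s_0,A)=\sum_{\boldsymbol z(1),\ldots,\boldsymbol z(N)\in\xi(A)}\ \prod_{t=1}^N\prod_{j=1}^n T_j\big(z_j(t)|\boldsymbol z(t-1)\big),\qquad \boldsymbol z(0)=\boldsymbol s_0. \tag{1}$$

When $\boldsymbol s_0$ is a midpoint, this is exactly the quantity computed in [8]. Otherwise (1) takes the first step from $\boldsymbol s_0$ itself, which costs one additional row in each table.

For a general $A$, let $\bar A$ be the union of the cells that meet $A$. Suppose that $t_j$ is $d_{ij}$-Lipschitz in $s_i$. The main theorem of [8], which allows arbitrary representative points, gives

$$|p_N(\boldsymbol s_0,A)-\hat p_N(\xi(\boldsymbol s_0),\bar A)|\le MN\mathcal L(\bar A\setminus A)+N\sum_{i,j}d_{ij}\mathcal L(D_j)\delta_i. \tag{2}$$

Here $M$ bounds the density. We take $M=\sup\{t_{\mathfrak s}(\bar{\boldsymbol s}|\boldsymbol s):\boldsymbol s\in A,\ \bar{\boldsymbol s}\in\bar A\setminus A\}$.

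**Example 2.** Lipschitz continuity alone cannot give a better rate than (2). Let $A=D=[0,1]^n$ with cells of width $\delta$. For $\boldsymbol s\in D$, let $t_j(\cdot|\boldsymbol s)$ equal $1-|s_j-\xi_j(s_j)|$ on $[0,1]$ and $|s_j-\xi_j(s_j)|$ on $(1,2]$, so that $d_{jj}=1$. Starting from a midpoint, $\hat p_N=1$ while $p_N=(1-\delta/4)^{n(N-1)}$.

## 3 Second-Order Bounds on the Abstraction Error

### 3.1 Smooth Processes

We replace the Lipschitz constants by quantities of Fisher-information type.

**Assumption 1.** Each $t_j$ is positive and twice continuously differentiable in $(\bar s_j,\boldsymbol s)$. Put

$$g_{ij}=\frac{\partial_{s_i}t_j}{t_j},\qquad H_{ij}=\frac{\partial^2_{s_i}t_j}{t_j},\qquad S_j=\frac{\partial_{\bar s_j}t_j}{t_j}.$$

There are finite constants $a_{ij},b_{ij},c_j\ge0$ such that, for every $\boldsymbol s\in D$ and for $\bar s_j$ drawn from $t_j(\cdot|\boldsymbol s)$,

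$$\mathbb E g_{ij}=\mathbb E H_{ij}=0,\qquad \mathbb E g_{ij}^2\le a_{ij}^2,\qquad \mathbb E H_{ij}^2\le b_{ij}^2,\qquad \mathbb E S_j^2\le c_j^2 .$$

The zero means say that $\int t_j\,d\bar s_j=1$ may be differentiated twice under the integral sign. We take $a_{ij}=b_{ij}=0$ when $i$ is not a parent of $j$.

**Example 3.** Let $s_j(t+1)=f_j(\boldsymbol s(t))+\sigma_j\zeta_j(t)$, with $f_j\in C^2$ and independent standard Gaussian noise. Then Assumption 1 holds with

$$a_{ij}=\sup_D\frac{|\partial_if_j|}{\sigma_j},\qquad b_{ij}^2=2a_{ij}^4+\sup_D\frac{|\partial_i^2f_j|^2}{\sigma_j^2},\qquad c_j=\frac1{\sigma_j}.$$

Among intervals of a given length, the one centered at the mean has the largest Gaussian mass. Hence, whatever the maps $f_j$, an exit rate is

$$q=\mathbb P(|W|>R),\qquad R=\max_j\frac{\mathcal L(D_j)}{2\sigma_j}. \tag{3}$$

Following [8], we express the error through weights on the arcs of the DBN. The total weight entering node $j$ is

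$$\beta_j=\sum_{i=1}^n\delta_i^2\Big[b_{ij}+a_{ij}\Big(c_i+2\sum_{l<j}a_{il}\Big)\Big].$$

**Theorem 4.** *Suppose Assumption 1 holds, $q$ is an exit rate, and $A$ is a union of cells. For every $\boldsymbol s_0\in A$,*

$$|p_N(\boldsymbol s_0,A)-\hat p_N(\boldsymbol s_0,A)|\le\frac1{16}\min\Bigg\{\sqrt{(N-1)\sum_{j}\beta_j^2},\ \frac{\max_j\beta_j}{\sqrt q}\Bigg\}\le\frac{\sqrt\nu}{16}\max_j\beta_j ,$$

*where the second entry of the minimum is omitted if $q=0$. The same bound holds for the probability of any set of length-$N$ sequences of cells of $D$.*

For sparse processes with bounded constants, $\beta_j=O(\delta^2)$ with $\delta=\max_i\delta_i$. The error is then $O(\delta^2\sqrt\nu)$.

The proof interpolates between the process and its abstraction on the space of trajectories. An integration by parts in each cell gains the second factor of $\delta$. The resulting terms are martingale differences in both time and coordinate index, which gives the square root.

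For an arbitrary safe set and a rounded initial state we obtain the following counterpart of (2).

**Corollary 5.** *Under Assumption 1, for every Borel set $A\subset D$ and every $\boldsymbol s_0\in A$,*

$$|p_N(\boldsymbol s_0,A)-\hat p_N(\xi(\boldsymbol s_0),\bar A)|\le MN\mathcal L(\bar A\setminus A)+\frac14\sqrt{\sum_j\Big(\sum_ia_{ij}\delta_i\Big)^2}+\frac{\sqrt\nu}{16}\max_j\beta_j .$$

The middle term is the cost of rounding $\boldsymbol s_0$. It is of first order, but it does not depend on $N$.

### 3.2 Linear Gaussian Systems

Now consider

$$\boldsymbol s(t+1)=\Phi\boldsymbol s(t)+\boldsymbol u(t)+\boldsymbol\zeta(t),\qquad \boldsymbol\zeta(t)\sim\mathcal N(0,\Sigma)\ \text{iid},\qquad \Sigma=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_n^2), \tag{4}$$

with all $\sigma_j>0$. The matrix $\Phi$ and the deterministic input $\boldsymbol u(t)$ are arbitrary. If the input varies with time, so do the tables in (1).

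On a uniform grid, (1) is an average, over small random shifts of the input, of midpoint rules for Gaussian integrals in dimension $nN$. The next two lemmas control the midpoint rule and the shifts, each with only a logarithmic loss in the dimension. For a gridded box $B$, let $\operatorname{Mid}_B(\pi)$ be the sum over all cells of the cell volume times the value of $\pi$ at the midpoint.

**Lemma 6.** *Let $\boldsymbol X$ be a Gaussian vector in $\mathbb R^d$, $d\ge2$, with density $\pi$ and covariance $\succeq\rho^{-2}I$. Let each side $B_v$ of a box $B$ be divided into equal cells of length at most $h$. Let $J$ be the number of indices $v$ with $X_v\notin B_v$. If $\kappa=\frac14\rho^2h^2(1+\ln d)\le\frac34$, then*

$$\Big|\operatorname{Mid}_B(\pi)-\int_B\pi\Big|\le\tfrac43\,\kappa\ \mathbb E\big[(3/4)^{(J-1)_+}\big].$$

**Lemma 7.** *Let $K\subset\mathbb R^d$ be a full-dimensional parallelepiped, let $\boldsymbol\zeta$ be standard Gaussian, and let $\theta_1,\ldots,\theta_d\in[0,1]$. Then*

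$$\Big|\mathbb E\Big[\mathbf 1_K(\boldsymbol\zeta)\sum_v\theta_v(\zeta_v^2-1)\Big]\Big|\le\min\Big\{4+2\ln d,\ \sqrt{2d\,\mathbb P(\boldsymbol\zeta\in K)}\Big\}.$$

The proof of Lemma 6 splits off an isotropic Gaussian component, a device used in discrete Gaussian sampling [16] and in high-dimensional central limit theorems [4]. Lemma 7 is an explicit weighted form of the logarithmic bound on the total convex influence of a polytope, due to De, Nadimpalli and Servedio [5, Proposition 69]. We prove it with Nazarov's argument on facets [14].

**Theorem 8.** *Consider system (4) with safe set $A=D$, each $D_i$ being divided into equal cells of length $\delta_i$. Let $q$ be given by (3), and put*

$$h=\max_i\frac{\delta_i}{\sigma_i},\qquad \rho=1+\|\Sigma^{-1/2}\Phi\,\Sigma^{1/2}\|_2 .$$

*For all $n$, $N$ and $\boldsymbol s_0\in A$,*

$$|p_N(\boldsymbol s_0,A)-\hat p_N(\boldsymbol s_0,A)|\le\Big(\frac{\rho^2}3+\frac14\Big)\,h^2\,\big(2+\ln\min\{nN,1/q\}\big).$$

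Since $q\ge2\varphi(R+1)$, we have $\ln(1/q)\le\frac12(R+1)^2+\frac14$. An error of at most $\epsilon\le1$ is therefore guaranteed with

$$O\big(\rho\,(R+1)^2/\sqrt\epsilon\big)$$

bins per dimension, for every $n$ and $N$. For sparse systems with bounded normalized entries, $\rho$ is bounded independently of $n$.

Some uniformity in $n$ and $N$ is to be expected, because both probabilities are at most $(1-q)^{nN}$. What matters is the dependence on $q$, since $1/q$ is exponential in $R^2$. Summing one-step errors geometrically costs a factor $1/q$, whereas Theorem 8 costs $\ln(1/q)$.

**Remark.** Theorem 8 still holds if each $\zeta_j(t)$ is an $\mathcal N(0,\sigma_j^2)$ variable plus an arbitrary random variable, all of these being independent. Indeed, $p_N$ and $\hat p_N$ are then averages, over the additional noise, of the corresponding quantities for (4). The bound is uniform in the input.

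## 4 Tightness of the Error Bounds

Both rates are attained by sparse systems with a box as safe set.

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $N\ge2\log_2n$ and $C(nN)^{-1/2}\le\delta\le1/C$. For each of the two statements below, there are an $n$-dimensional process and a box $A=D\ni\boldsymbol 0$, with cells of width $\delta$, for which the statement holds.*

*(a) Assumption 1 holds with $a_{ij},c_j\le1$ and $b_{ij}\le2$. Each variable has at most four parents and at most one child, $q=1/(2nN)$ is an exit rate, and*

$$|p_N(\boldsymbol 0,A)-\hat p_N(\boldsymbol 0,A)|\ge C^{-1}\min\{1,\ \delta^2\sqrt{nN}\}.$$

*(b) The process has the form (4) with $\Sigma=I$ and $\rho=2$. The exit rate (3) satisfies $nN\le1/q\le(nN)^C$, and*

$$|p_N(\boldsymbol 0,A)-\hat p_N(\boldsymbol 0,A)|\ge C^{-1}\min\{1,\ \delta^2\ln(nN)\}.$$

Thus the power of $\delta$ in Theorems 4 and 8 cannot be raised with the other factors unchanged. Nor can the growth in $nN$ or in $1/q$ be lowered. In particular, the logarithmic bound fails for general smooth nonlinear dynamics. These lower bounds concern the midpoint abstraction (1), not every possible numerical method.

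## 5 Comparison with the State of the Art

We use the case study of [8]. It is system (4) without input, where $\Phi$ is lower bidiagonal with nonzero entries equal to one. The parameters are $\sigma_j=0.2$, $A=[-1,1]^n$ and $N=10$, and the tolerance is $\epsilon=0.2$. With $K$ bins per dimension, $h=10/K$. Also $R=5$, $q\approx5.73\times10^{-7}$ and $\rho\le3$. Example 3 gives $\beta_1=(1+\sqrt2)h^2$ and $\beta_j=(4+2\sqrt2)h^2$ for $j\ge2$.

As a stronger baseline than (2), we include the relative-entropy estimate. Rounding changes the drift of the first coordinate by at most $\delta/2$, and that of each other coordinate by at most $\delta$. The chain rule and Pinsker's inequality then bound the error of (1) by $\frac h2\sqrt{(n-3/4)(N-1)}$.

**Table 1.** Bins per dimension that certify an error of at most $0.2$, computed from the four bounds. The last three rows use the unrounded initial state of (1).

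| dimension $n$ | 1 | 2 | 4 | 8 | $10^3$ | $10^6$ |
|---|---|---|---|---|---|---|
| bound (2) of [8] | $1.2\times10^3$ | $3.6\times10^3$ | $8.5\times10^3$ | $1.8\times10^4$ | $2.4\times10^6$ | $2.4\times10^9$ |
| relative entropy | 38 | 84 | 136 | 202 | 2371 | $7.5\times10^4$ |
| Theorem 4 | 16 | 27 | 34 | 42 | 143 | 531 |
| Theorem 8 | 84 | 91 | 97 | 102 | 135 | 164 |

Theorem 4 is better for small models and Theorem 8 for large ones. By Theorem 8, 164 bins suffice for every dimension and every horizon. For $n=4$ the tables contain $K^2+3K^3$ entries. This number falls from the $1.8\times10^{12}$ reported in [8] to $1.2\times10^5$.

The sum-product algorithm of [8] applies unchanged on the coarser grid. Its cost remains exponential in $n$, but the base of the exponential is now bounded independently of $n$ and $N$.

## 6 Conclusions and Future Directions

For safe sets aligned with the grid and an unrounded initial state, the midpoint DBN abstraction has error $O(\delta^2\sqrt\nu)$ on smooth sparse processes. On linear Gaussian systems of bounded normalized norm over uniformly gridded boxes, it has error $O(\delta^2(1+\ln\nu))$. Both rates are attained in the range of Theorem 9.

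It remains open whether the logarithmic second-order bound extends to polytopes that are not aligned with the grid, or to natural classes of nonlinear systems. We have not determined the optimal dependence on $\rho$. Controlled processes need a further idea, because optimal policies can destroy the smoothness used here.

## A Proofs of the Statements

We use three elementary facts.

First, on a cell $[l,r]$ with midpoint $z$, put $\tau(x)=\frac12(x-l)(r-x)$. This function vanishes at both ends and has derivative $-(x-z)$. So for $f\in C^1$,

$$\int_l^r(x-z)f(x)\,dx=\int_l^r\tau(x)f'(x)\,dx,\qquad 0\le\tau\le\frac{(r-l)^2}8. \tag{5}$$

Second, let $f$ be a Gaussian density of variance $\sigma^2$, and let $\eta^2\le2\sigma^2$. Poisson summation gives, for every $a$,

$$\Big|\eta\sum_{k\in\mathbb Z}f(a+k\eta)-1\Big|\le2\sum_{k\ge1}e^{-2\pi^2k^2\sigma^2/\eta^2}\le3e^{-2\pi^2\sigma^2/\eta^2}. \tag{6}$$

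Third, put $\ell=1+2\ln d$ and $\omega(w)=(w^2-1-\ell)_+$. Since $\mathbb P(W^2>x)\le e^{-x/2}$,

$$|w^2-1|\le\ell+\omega(w),\qquad \mathbb E\,\omega(W)\le\int_{1+\ell}^\infty e^{-x/2}\,dx=\frac2{ed}. \tag{7}$$

### Proof of Theorem 4

*Interpolation.* Extend $\xi_i$ by $\xi_i(x)=x$ outside $D_i$. Let $\tau_i$ be the function in (5) on each cell of $D_i$, and zero outside $D_i$. For $\lambda\in[0,1]$, let $\mathbb P_\lambda$ be the law of $\boldsymbol x(1),\ldots,\boldsymbol x(N)$ generated by

$$\boldsymbol y(0)=\boldsymbol s_0,\qquad \boldsymbol x(t)\sim t_{\mathfrak s}(\cdot|\boldsymbol y(t-1)),\qquad \boldsymbol y(t)=\xi(\boldsymbol x(t))+\lambda\big(\boldsymbol x(t)-\xi(\boldsymbol x(t))\big).$$

Its density is $\pi_\lambda=\prod_{t=1}^Nt_{\mathfrak s}(\boldsymbol x(t)|\boldsymbol y(t-1))$. Note that $\boldsymbol x(t)\in D$ implies $\boldsymbol y(t)\in D$.

Let $E\subset D^N$ be any union of products of cells, for example $E=A^N$. Then $\mathbb P_1(E)$ is its probability under the process, and $\mathbb P_0(E)$ is its probability under the DBN. It suffices to bound $\frac d{d\lambda}\mathbb P_\lambda(E)$ uniformly in $\lambda$.

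*Integration by parts.* On each product of cells, $\pi_\lambda$ extends to a $C^2$ function of $(\lambda,\boldsymbol x)$ on the closure, and

$$\partial_\lambda\pi_\lambda=\sum_{t=1}^{N-1}\sum_i\big(x_i(t)-\xi_i(x_i(t))\big)\,G_{i,t}\,\pi_\lambda,\qquad G_{i,t}=\frac{\partial_{s_i}t_{\mathfrak s}}{t_{\mathfrak s}}\big(\boldsymbol x(t+1)|\boldsymbol y(t)\big).$$

The variable $x_i(t)$ enters $G_{i,t}\pi_\lambda$ through two factors only, namely $t_i(x_i(t)|\boldsymbol y(t-1))$ and $\partial_{s_i}t_{\mathfrak s}(\boldsymbol x(t+1)|\boldsymbol y(t))$. The product form of $t_{\mathfrak s}$ therefore gives

$$\frac{\partial(G_{i,t}\pi_\lambda)}{\partial x_i(t)}=\pi_\lambda\sum_j\Big[S_ig_{ij}+\lambda H_{ij}+2\lambda g_{ij}\sum_{l<j}g_{il}\Big].$$

Here $g_{ij}$ and $H_{ij}$ are evaluated at $(x_j(t+1),\boldsymbol y(t))$, and $S_i$ is evaluated at $(x_i(t),\boldsymbol y(t-1))$. Apply (5) in the variable $x_i(t)$ and sum over the products of cells that form $E$. This yields

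$$\frac d{d\lambda}\mathbb P_\lambda(E)=\mathbb E_\lambda\Big[\mathbf 1_E\sum_{t=1}^{N-1}\sum_jY_{j,t}\Big], \tag{8}$$

where

$$Y_{j,t}=\sum_i\tau_i(x_i(t))\Big[S_ig_{ij}+\lambda H_{ij}+2\lambda g_{ij}\sum_{l<j}g_{il}\Big].$$

*Martingale estimate.* Reveal the scalar variables one at a time, so that $x_j(t+1)$ has rank $r=nt+j$. Let $I_r$ be the indicator that every variable of rank less than $r$ lies in its interval $D_i$.

On $\{I_r=1\}$ we have $\boldsymbol y(t)\in D$. Each term of $Y_{j,t}$ is $g_{ij}$ or $H_{ij}$ times a function of variables of smaller rank. By Assumption 1, the variables $I_rY_{j,t}$ are thus martingale differences. The next estimate shows that they are square integrable.

To bound $\mathbb E_\lambda[I_rS_i^2g_{ij}^2]$, integrate out the variables in decreasing order of rank. The variable of rank $r$ contributes at most $a_{ij}^2$. The variable $x_i(t)$ contributes at most $c_i^2$. Each of the other $r-2$ variables contributes at most $1-q$, through its indicator in $I_r$. The other terms are treated in the same way, and we obtain, for $l<j$,

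$$\begin{aligned}
\mathbb E_\lambda[I_rS_i^2g_{ij}^2]&\le(1-q)^{r-2}c_i^2a_{ij}^2,\\
\mathbb E_\lambda[I_rg_{il}^2g_{ij}^2]&\le(1-q)^{r-2}a_{il}^2a_{ij}^2,\\
\mathbb E_\lambda[I_rH_{ij}^2]&\le(1-q)^{r-2}b_{ij}^2 .
\end{aligned}$$

Minkowski's inequality and $\tau_i\le\delta_i^2/8$ give $\mathbb E_\lambda[(I_rY_{j,t})^2]\le(1-q)^{r-2}\beta_j^2/64$.

Put $Y=\sum_{t=1}^{N-1}\sum_jI_{nt+j}Y_{j,t}$. All the indicators equal one on $E$, and $\mathbb E_\lambda Y=0$. By (8) and the orthogonality of martingale differences,

$$\Big|\frac d{d\lambda}\mathbb P_\lambda(E)\Big|=\big|\mathbb E_\lambda[(\mathbf 1_E-\tfrac12)Y]\big|\le\tfrac12\sqrt{\mathbb E_\lambda Y^2}\le\frac1{16}\Big(\sum_{t=1}^{N-1}\sum_j(1-q)^{nt+j-2}\beta_j^2\Big)^{1/2}.$$

The exponents $nt+j-2$ are distinct nonnegative integers. The double sum is therefore at most $(N-1)\sum_j\beta_j^2$, and for $q>0$ it is also at most $q^{-1}\max_j\beta_j^2$. ∎

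### Proof of Corollary 5

A trajectory from $\boldsymbol s_0$ that stays in $\bar A$ but not in $A$ makes a step from $A$ to $\bar A\setminus A$. Hence

$$0\le p_N(\boldsymbol s_0,\bar A)-p_N(\boldsymbol s_0,A)\le MN\mathcal L(\bar A\setminus A).$$

For $\boldsymbol s\in\bar A$ we can write $p_N(\boldsymbol s,\bar A)=\int V(\bar{\boldsymbol s})\,t_{\mathfrak s}(\bar{\boldsymbol s}|\boldsymbol s)\,d\bar{\boldsymbol s}$, where $0\le V\le1$ and $V=0$ outside $D$. Put $\boldsymbol e=\boldsymbol s_0-\xi(\boldsymbol s_0)$, so that $|e_i|\le\delta_i/2$. The segment from $\xi(\boldsymbol s_0)$ to $\boldsymbol s_0$ lies in one cell. Along it, the derivative of $p_N(\cdot,\bar A)$ in the direction $\boldsymbol e$ is

$$\mathbb E\Big[(V-\tfrac12)\sum_j\sum_ie_ig_{ij}\Big].$$

The inner sums are centered and independent over $j$. By the Cauchy–Schwarz and Minkowski inequalities, the derivative has absolute value at most $\frac14\big(\sum_j(\sum_ia_{ij}\delta_i)^2\big)^{1/2}$. Finally, apply Theorem 4 to the state $\xi(\boldsymbol s_0)$ and the set $\bar A$. ∎

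### Proof of Lemma 6

Put $\eta=\rho h$. The hypotheses give $\eta^2\le3/(1+\ln d)\le2$.

Write $\boldsymbol X=\boldsymbol Y+\boldsymbol\zeta/\rho$, where $\boldsymbol\zeta$ is standard Gaussian and $\boldsymbol Y$ is an independent, possibly degenerate, Gaussian vector. Then $\pi(\boldsymbol x)=\mathbb E\prod_v\rho\,\varphi(\rho(x_v-Y_v))$, so

$$\int_B\pi=\mathbb E\prod_vF_v,\qquad \operatorname{Mid}_B(\pi)=\mathbb E\prod_v\hat F_v .$$

Here $F_v=\mathbb P(X_v\in B_v|\boldsymbol Y)$ is the integral of $\varphi$ over the interval $B_v'=\rho(B_v-Y_v)$. The number $\hat F_v$ is the midpoint sum for this integral, with mesh at most $\eta$.

*One coordinate.* Extend the grid of $B_v'$ to the whole line. By (6), the midpoint sum over the whole line differs from $1$ by at most

$$3e^{-2\pi^2/\eta^2}\le3\,e^{-3/\eta^2}e^{-16/\eta^2}\le3\cdot\frac1{ed}\cdot\frac{\eta^2}{16e}.$$

On each cell outside $B_v'$, Taylor's formula bounds the error of the midpoint rule by $\frac{\eta^2}8\int_{\text{cell}}|\varphi''|$. Since $\varphi''(w)=(w^2-1)\varphi(w)$, by (7) these errors sum to at most $\frac{\eta^2}8\big(\ell(1-F_v)+\frac2{ed}\big)$. As $\frac3{16e^2}+\frac1{4e}<\frac18$, we get

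$$\epsilon_v:=|\hat F_v-F_v|\le\frac{\eta^2}8\Big(\ell(1-F_v)+\frac1d\Big).$$

Because $\kappa=\eta^2(\ell+1)/8$, it follows that

$$F_v+\epsilon_v\le\Big(1+\frac{\eta^2}{8d}\Big)F_v+\kappa(1-F_v).$$

*All coordinates.* Expanding the products shows that

$$\Big|\prod_v\hat F_v-\prod_vF_v\Big|\le\prod_v(F_v+\epsilon_v)-\prod_vF_v.$$

Given $\boldsymbol Y$, the events $\{X_v\in B_v\}$ are independent with probabilities $F_v$. Hence

$$\begin{aligned}
\Big|\operatorname{Mid}_B(\pi)-\int_B\pi\Big|
&\le\mathbb E\Big[\Big(1+\frac{\eta^2}{8d}\Big)^{d-J}\kappa^J\Big]-\mathbb P(J=0)\\
&\le(e^{\eta^2/8}-1)\,\mathbb P(J=0)+e^{\eta^2/8}\,\mathbb E[\kappa^J\mathbf 1_{J\ge1}]\\
&\le e^{\eta^2/8}\,\kappa\,\mathbb E[\kappa^{(J-1)_+}].
\end{aligned}$$

The last step uses $e^x-1\le xe^x$ and $\eta^2/8\le\kappa$. The claim follows from $e^{1/4}<4/3$ and $\kappa\le3/4$. ∎

### Proof of Lemma 7

The second bound is the Cauchy–Schwarz inequality, because $\sum_v\theta_v(\zeta_v^2-1)$ is centered with variance at most $2d$.

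For the first bound, put

$$\gamma=\mathbb P(\boldsymbol\zeta\in K),\qquad m_v=\mathbb E[\zeta_v|\boldsymbol\zeta\in K],\qquad Q_v=\mathbb E[\mathbf 1_K(\boldsymbol\zeta)(\zeta_v^2-1)].$$

By the Brascamp–Lieb inequality [3], each coordinate of a standard Gaussian vector conditioned on a convex set of positive measure has variance at most one. Hence $Q_v\le\gamma m_v^2$. Bessel's inequality gives $\sum_v(\gamma m_v)^2\le\gamma$. Therefore $\sum_v(Q_v)_+\le1$, and

$$\sum_vQ_v-1\le\sum_v\theta_vQ_v\le1. \tag{9}$$

Let $F$ range over the $2d$ facets of $K$. Let $\boldsymbol n_F$ be the outer unit normal, so that $\langle\boldsymbol n_F,\boldsymbol x\rangle$ equals a constant $b_F$ on $F$. Since $\operatorname{div}(\boldsymbol x\varphi)=(d-\|\boldsymbol x\|^2)\varphi$, the divergence theorem gives

$$-\sum_vQ_v=\sum_Fb_F\int_F\varphi .$$

Consider the prisms $F^+=\{\boldsymbol x+s\boldsymbol n_F:\boldsymbol x\in\operatorname{relint}F,\ s>0\}$. They are pairwise disjoint, because $\boldsymbol x$ is the point of $K$ nearest to $\boldsymbol x+s\boldsymbol n_F$. The identity $b\varphi(b)=\int_b^\infty(w^2-1)\varphi(w)\,dw$ holds for every real $b$. Using it and then (7),

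$$-\sum_vQ_v=\sum_F\mathbb E\big[\mathbf 1_{F^+}(\boldsymbol\zeta)\big(\langle\boldsymbol n_F,\boldsymbol\zeta\rangle^2-1\big)\big]\le\ell+2d\cdot\frac2{ed}\le3+2\ln d .$$

Together with (9), this proves the first bound. ∎

### Proof of Theorem 8

Dividing coordinate $i$ by $\sigma_i$, we may assume $\Sigma=I$, $\delta_i\le h$ and $\rho=1+\|\Phi\|_2$. If $N=1$ the error is zero, so assume $N\ge2$. Put $d=nN$, $B=D^N$ and $\kappa=\frac14\rho^2h^2(1+\ln d)$. The $d$ coordinates of a trajectory are indexed by $v$, in order of time.

We first note that

$$\tfrac43\kappa\,(1-q/4)^{d-1}\le\tfrac13\rho^2h^2(2+\ln\nu). \tag{10}$$

This is clear if $\nu=d$. If $\nu=1/q$, put $x=q(d-1)$. Then $\ln d\le\ln\nu+\ln(1+x)$ and $(1-q/4)^{d-1}\le e^{-x/4}$. Inequality (10) follows because $\ln(1+x)\,e^{-x/4}\le\sqrt x\,e^{-x/4}<1$.

Both $p_N$ and $\hat p_N$ lie in $[0,(1-q)^d]$. If $\kappa>3/4$, the theorem therefore follows from (10). Assume from now on that $\kappa\le3/4$.

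*Representation.* Define a linear map $L$ on $\mathbb R^d$ by $(L\boldsymbol x)(1)=\boldsymbol x(1)$ and $(L\boldsymbol x)(t)=\boldsymbol x(t)-\Phi\boldsymbol x(t-1)$ for $t\ge2$. Then $\det L=1$ and $\|L\|_2\le\rho$. For $\boldsymbol\mu\in\mathbb R^d$, the function $\pi_{\boldsymbol\mu}(\boldsymbol x)=\varphi(L\boldsymbol x-\boldsymbol\mu)$ is a Gaussian density with covariance $(L^TL)^{-1}\succeq\rho^{-2}I$. Write $P(\boldsymbol\mu)=\int_B\pi_{\boldsymbol\mu}$.

Take $\boldsymbol\mu(1)=\Phi\boldsymbol s_0+\boldsymbol u(0)$ and $\boldsymbol\mu(t)=\boldsymbol u(t-1)$ for $t\ge2$. Then $p_N=P(\boldsymbol\mu)$. Let $\delta_v$ be the cell length in coordinate $v$, and let the $U_v$ be independent and uniform on $[-\delta_v/2,\delta_v/2]$. Summing over the midpoints $\boldsymbol z$ of the cells of $B$, formula (1) reads

$$\hat p_N=\sum_{\boldsymbol z}\prod_v\int_{-\delta_v/2}^{\delta_v/2}\varphi\big((L\boldsymbol z-\boldsymbol\mu)_v-w\big)\,dw=\mathbb E\operatorname{Mid}_B(\pi_{\boldsymbol\mu+\boldsymbol U}).$$

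*The midpoint rule.* Under any density $\pi_{\boldsymbol\mu'}$, each coordinate is Gaussian with variance one given the preceding coordinates. It thus leaves its interval with conditional probability at least $q$. In particular $P(\boldsymbol\mu')\le e^{-qd}$.

Moreover, $(J-1)_+$ is at least the number of exits among the first $d-1$ coordinates. Successive conditioning gives $\mathbb E[(3/4)^{(J-1)_+}]\le(1-q/4)^{d-1}$. Apply Lemma 6 for each value of $\boldsymbol U$, and then (10):

$$|\hat p_N-\mathbb EP(\boldsymbol\mu+\boldsymbol U)|\le\tfrac13\rho^2h^2(2+\ln\nu). \tag{11}$$

*The random shift.* Let $\tau_v$ be the function in (5) for the cell $[-\delta_v/2,\delta_v/2]$. Then

$$\begin{aligned}
\mathbb EP(\boldsymbol\mu+\boldsymbol U)-P(\boldsymbol\mu)
&=\int_0^1\mathbb E\sum_vU_v\,\partial_vP(\boldsymbol\mu+\lambda\boldsymbol U)\,d\lambda\\
&=\int_0^1\lambda\,\mathbb E\sum_v\tau_v(U_v)\,\partial_v^2P(\boldsymbol\mu+\lambda\boldsymbol U)\,d\lambda .
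\end{aligned}$$

We have $\partial_v^2P(\boldsymbol\mu')=\mathbb E[\mathbf 1_K(\boldsymbol\zeta)(\zeta_v^2-1)]$ for the parallelepiped $K=LB-\boldsymbol\mu'$, whose Gaussian measure is $P(\boldsymbol\mu')$. For fixed $\lambda$ and $\boldsymbol U$, apply Lemma 7 with $\theta_v=8\tau_v(U_v)/h^2$. This gives

$$|\mathbb EP(\boldsymbol\mu+\boldsymbol U)-p_N|\le\frac{h^2}{16}\min\big\{4+2\ln d,\ \sqrt{2d}\,e^{-qd/2}\big\}\le\frac{h^2}4(1+\ln\nu). \tag{12}$$

For the last inequality there are two cases. If $d\le q^{-2}$, then $\ln d\le2\ln\nu$. If $d>q^{-2}$, then $\sqrt{2d}\,e^{-qd/2}\le\sqrt{2d}\,e^{-\sqrt d/2}<4$. Adding (11) and (12) completes the proof. ∎

### Proof of Theorem 9

The constants in $O$, $\Omega$ and $\Theta$ below are absolute and do not depend on $C$. By taking $C$ large we may assume that $\delta$ is small and that $nN\ge C^4$ is large.

Put $m=\lfloor n/2\rfloor\ge n/3$. Both systems have variables $x_k,y_k$ for $1\le k\le m$, started at zero and driven by independent standard Gaussian noises $\zeta_k,\zeta_k'$. If $n$ is odd, we add an isolated variable consisting of noise only. Here $\xi$ denotes rounding to the nearest point of $\delta\mathbb Z$, and $U$ is uniform on $[-\delta/2,\delta/2]$ and independent of $W,W'$. For $z\in\delta\mathbb Z$,

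$$\mathbb P(\xi(a+W)=z)=\delta\,\mathbb E\varphi(z-a-U). \tag{13}$$

Until it leaves the box, the abstraction follows the equations of the system with every new value rounded to its grid. We first study this rounded system on the unbounded grid, and choose the box afterwards.

**Part (a).** The system adds up many small rounding biases along a binary tree:

$$\begin{aligned}
x_k(t+1)&=\zeta_k(t),\\
y_k(t+1)&=\cos x_k(t)+y_{2k}(t)+y_{2k+1}(t)+\mathbf 1_{k=1}\,(y_1(t)+b)+\zeta_k'(t).
\end{aligned}$$

Here $y_l=0$ for $l>m$, and the constant $b\in\delta\mathbb Z$ is chosen later. Each variable has at most four parents and at most one child. Example 3 gives the stated bounds on $a_{ij}$, $b_{ij}$ and $c_j$.

Since $\xi(z+x)=z+\xi(x)$ for $z\in\delta\mathbb Z$, the values of $y_1(N)-Nb$ in the system and in the rounded system are, respectively,

$$Z=\sum_{k,t}\big(\cos x_k(t)+\zeta_k'(t)\big),\qquad \hat Z=\sum_{k,t}\xi\big(\cos\xi(x_k(t))+\zeta_k'(t)\big).$$

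Both sums run over $1\le k\le m$ and $0\le t\le N-1-\lfloor\log_2k\rfloor$. Each has at most $nN$ summands, and these are independent. At least $m(N-\log_2n)\ge nN/6$ of them have $t\ge1$.

For $\psi(z)=z-a$ and for $\psi(z)=\cos z$, the Fourier transform of $\psi\,\varphi(\cdot-a-U)$ at frequency $w$ is $O(e^{-w^2/4})$, uniformly in $a$ and $U$. Poisson summation and (13) thus give Sheppard's formulas

$$\mathbb E\,\xi(a+W)=a+O(\delta^4),$$

$$\mathbb E\cos\xi(W)=\mathbb E\cos(W+U)+O(\delta^4)=e^{-1/2}\Big(1-\frac{\delta^2}{24}\Big)+O(\delta^4).$$

Since $\mathbb E\cos W=e^{-1/2}$, it follows that $\mathbb EZ-\mathbb E\hat Z=\Omega(nN\delta^2)$.

Corresponding summands of $Z$ and $\hat Z$ differ by at most $\delta$. Hence all summands have standard deviation in $[\frac12,2]$ and bounded third absolute central moments.

The Berry–Esseen theorem [10, Section XVI.5] compares the distribution function of a sum of independent variables with the Gaussian one of the same mean and variance $s^2$. It states that they differ by at most $6s^{-3}$ times the sum of the third absolute central moments. For $Z$ and $\hat Z$ this is $O((nN)^{-1/2})$.

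Choose a cell boundary $\theta\in\delta(\mathbb Z+\frac12)$ with $\mathbb E\hat Z\le\theta<\mathbb E\hat Z+\delta$. Both sums have variance $\Theta(nN)$, so

$$\mathbb P(\hat Z\le\theta)-\mathbb P(Z\le\theta)\ge\Omega\big(\min\{1,\delta^2\sqrt{nN}\}\big)-O\big((nN)^{-1/2}\big).$$

The minimum is at least $C^2(nN)^{-1/2}$. For large $C$, the last term is therefore absorbed by the first.

Give $y_1$ the upper endpoint $Nb+\theta$, and place all other endpoints of the box in $\delta(\mathbb Z+\frac12)$. In both systems, the sequence $y_1(t)-tb$ does not depend on $b$. Let the other endpoints tend to $\pm\infty$, and then let $b\to\infty$. In this limit $p_N\to\mathbb P(Z\le\theta)$ and $\hat p_N\to\mathbb P(\hat Z\le\theta)$. We fix a finite $b$ and a bounded box that retain at least half of the difference.

It remains to arrange the exit rate. Put $\gamma=1/(nN)$ and replace each $t_j$ by $(1-\gamma)t_j+\gamma\varphi(\bar s_j-b')$. Assumption 1 keeps the same constants, because $(x,y)\mapsto x^2/y$ is convex for $y>0$. As $b'\to\infty$, the new values of $p_N$ and $\hat p_N$ tend to the old ones multiplied by $(1-\gamma)^{nN}\ge\frac14$. For large $b'$, the number $\gamma/2$ is an exit rate. This proves (a).

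**Part (b).** Take

$$x_k(t+1)=\zeta_k(t),\qquad y_k(t+1)=x_k(t)+\zeta_k'(t),$$

for which $\rho=2$. Put $K=m(N-1)\in[nN/6,nN]$, and define $\theta$ by $\mathbb P(W+W'>\theta)=1/K$. Then $\theta>0$ and $\theta^2=\Theta(\ln(nN))$. Shift the grid of each $y_k$ so that $\theta$ is a cell boundary. This affects no other variable, because $y_k$ has no children.

Impose at first only the constraints $y_k(t)\le\theta$. They are independent, so the invariance probabilities of the system and of the rounded system are

$$p^*=\alpha(1-1/K)^K,\qquad \hat p^*=\alpha(1-\hat u)^K,$$

where $\alpha=\mathbb P(W\le\theta)^m$ and $\hat u=\mathbb P(\xi(W)+W'>\theta)$. Since $\alpha\ge(1-1/K)^K\ge\frac14$, we have $p^*\ge\frac1{16}$.

As a function of $z$, the product $\varphi(z-U)\varphi(y-z)$ is a multiple of a Gaussian density of variance $\frac12$. So (13) and (6) give

$$\hat u=\mathbb E\int_\theta^\infty\delta\sum_{z\in\delta\mathbb Z}\varphi(z-U)\varphi(y-z)\,dy\ge\big(1-3e^{-\pi^2/\delta^2}\big)\,\mathbb P(W+W'+U>\theta).$$

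At a point $y\ge\theta$, the ratio of the density of $W+W'+U$ to that of $W+W'$ is

$$\mathbb E\big[e^{-U^2/4}\cosh(yU/2)\big]\ge e^{-\delta^2/16}\Big(1+\frac{\theta^2\delta^2}{96}\Big).$$

As $\delta$ is small and $\theta$ is large, we obtain

$$K\hat u\ge\Big(1-\frac{\delta^2}8\Big)\Big(1+\frac{\theta^2\delta^2}{96}\Big)\ge1+\frac{\theta^2\delta^2}{200}.$$

Hence $\hat p^*\le p^*e^{-\theta^2\delta^2/200}$, and so $p^*-\hat p^*=\Omega(\min\{1,\delta^2\ln(nN)\})$.

Finally, put $R_0=1+4\sqrt{\ln(nN)}$, which exceeds $\theta$. Place all remaining endpoints of the box at cell boundaries of absolute value between $R_0$ and $R_0+1$. In both systems, every coordinate is within $\delta$ of a centered Gaussian variable of variance at most two. The new constraints therefore change each probability by at most

$$nN\,e^{-(R_0-1)^2/4}=(nN)^{-3}.$$

This is negligible, because $\delta^2\ge C^2/(nN)$. In (3) we have $R_0\le R\le R_0+1$. The inequalities $2\varphi(R+1)\le q\le e^{-R^2/2}$ then give $nN\le1/q\le(nN)^C$. This proves (b). ∎
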